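\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\T}{\mathbb T}
\newcommand{\dq}{\overline d_1}

\title{A Short Proof of the Heat-Kernel Lipschitz Bound\\ for Virtual Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A virtual persistence diagram is an integer combination of persistence intervals. For finitely many interval types, Fanning and Aktas bounded the Wasserstein Lipschitz constants of functions in a heat-weighted reproducing kernel Hilbert space on the group of these diagrams. We prove their theorem, with the same constant, by writing each such function as an integral of characters. The proof computes no kernel distances and needs no formula for the Lipschitz constant of a character. One further lemma recovers their phase identity, their energy comparison, and the geometric and spectral forms of the bound, the last with a factor $\pi/2$ removed.
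\end{abstract}

\section{Introduction}\label{sec:intro}

A function of persistence diagrams is useful in data analysis only if it responds moderately to perturbations of its input. Bubenik and Elchesen extended the $1$-Wasserstein distance, which measures such perturbations, to the group $K(X,A)$ of diagrams with signed multiplicities \cite{BE}. When only $N$ interval types occur, this group is $\mathbb Z^N$, and its characters $\chi_\theta$ are indexed by the torus $\T^N$. Fanning and Aktas \cite{FA} weight each character by $e^{-t\lambda(\theta)}$, where $\lambda$ is a graph Dirichlet energy. Their main theorem bounds the Lipschitz constant of every function in the resulting reproducing kernel Hilbert space (RKHS) $\mathcal H_t$.

\paragraph{Objective.}
Our first aim is to prove that theorem directly from the definitions. Our second is to obtain the other headline results of \cite{FA} from a single additional lemma.

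\paragraph{Main Results.}
The following is the full statement of \cite[Theorem~5.2]{FA}. Here $\mu$ is the Haar probability measure on $\T^N$.

\begin{theorem}[Theorem~\ref{thm:main}]
For $t>0$, put $P(t)=\int_{\T^N}\Lip(\chi_\theta)^2e^{-t\lambda(\theta)}\,d\mu(\theta)$. Then $P$ is finite and nonincreasing, and each $f\in\mathcal H_t$ satisfies
\[
\Lip(f)\le \|f\|_{\mathcal H_t}\,P(t)^{1/2}.
\]
\end{theorem}

The reason is that $f$ is an integral of characters against a coefficient function whose weighted $L^2$ norm is $\|f\|_{\mathcal H_t}$. The triangle inequality moves the seminorm $\Lip$ inside this integral, and Cauchy--Schwarz finishes the estimate.

The remaining results concern a graph on the interval space $X/A$, with edge lengths $\ell_{uv}$ and conductances $w_{uv}$. Let $\phi_\theta$ be the restriction of $\chi_\theta$ to $X/A$, and let $\kappa$ be the least value of $w_{uv}\ell_{uv}^2$ on an edge.

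\begin{corollary}[Corollaries~\ref{cor:phase} and~\ref{cor:spectral}]
Each character satisfies $\Lip(\chi_\theta)=\Lip(\phi_\theta)$, and each $f\in\mathcal H_t$ satisfies
\[
\Lip(f)\le \frac{\|f\|_{\mathcal H_t}}{\sqrt\kappa}
\left(\int_{\T^N}\lambda(\theta)e^{-t\lambda(\theta)}\,d\mu(\theta)\right)^{1/2}.
\]
\end{corollary}

Both assertions come from moving one interval along one edge at a time. The second improves \cite[Corollary~5.3]{FA} by a factor of at least $\pi/2$, and it is sharp for a graph with one edge.

\subsection{Related work}

The closest earlier work is \cite{FA}. There the inequality is derived from Lemma~5.1, which bounds $|f(\alpha)-f(\beta)|$ by $\|f\|$ times the distance between two kernel sections and then computes that distance. Finiteness of $P$ is derived from the edgewise formula of Corollary~3.5. That formula rests on the optimal-matching argument of Lemma~3.4, which uses the reduction in Lemma~3.3. The passage through kernel distances is the standard one; see Fiedler \cite[Proposition~3.1]{Fiedler}, who also studies mixtures of Lipschitz features. The later papers \cite{FAgauss,FAwalk} also express Lipschitz bounds through kernel distances.

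The ideas we use are classical. An RKHS can be realized as the image of a feature space \cite[Theorem~4.21]{SC}. For translation-invariant kernels on $\mathbb R^d$ this gives a weighted Fourier description \cite[Theorem~10.12]{Wendland}, recalled for the Gaussian in \cite[Remark~5.5]{FA}. Controlling a gradient by a first Fourier moment is familiar from, for example, Barron \cite{Barron}. Its analogue on $K(X,A)$ is \cite[Lemma~4.3]{FA}, which is applied there to the heat kernel itself. Our proof applies the same one-line estimate to every element of $\mathcal H_t$.

The Wasserstein metric on $K(X,A)$ is a Graev metric \cite[Equation~(2.1)]{FAgauss}, and Lemma~\ref{lem:edge} is the telescoping argument behind Graev's extension property \cite[Proposition~2.14]{GP}. For Gaussian kernels, Fanning and Aktas observe that the optimal RKHS Lipschitz constant is a supremum over pairs of singleton diagrams \cite[Section~4]{FAgauss}. Proposition~\ref{prop:optimal} is the edgewise heat-kernel version of their observation.

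\subsection{Contributions}

Our contribution is a shorter route to the theorem, built from known tools. The proof of Theorem~\ref{thm:main} dispenses with Lemmas~3.3, 3.4 and~5.1 and Corollary~3.5 of \cite{FA}. It exhibits $\mathcal H_t$ explicitly, so it also needs neither Bochner's theorem nor the abstract construction of an RKHS. About the metric it uses only that distinct diagrams are uniformly separated. It also gives a stronger intermediate bound that does not depend on $t$ (Remark~\ref{rem:scope}).

The inequality taken alone already had a short proof, which shares two steps with ours: Cauchy--Schwarz and the comparison of a chord with its arc. The saving in that part is modest. The larger saving is that the complete theorem no longer depends on any analysis of matchings, phases or shortest paths.

\subsection{Organization}

Section~\ref{sec:background} fixes the definitions and states the two textbook facts we use.

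Section~\ref{sec:rkhs} contains the entire proof of the main theorem.

Section~\ref{sec:edge} proves the companion results, none of which is needed in Section~\ref{sec:rkhs}.

Section~\ref{sec:conclusion} discusses the scope of the argument.

\section{Background and notation}\label{sec:background}

For a map $F$ between metric spaces, $\Lip(F)\in[0,\infty]$ denotes its least Lipschitz constant. As in \cite{FA}, complex-valued functions are measured in the Euclidean metric, while characters and phase functions are measured in the arc-length metric $\dist$ on the unit circle $S^1$. These metrics satisfy
\begin{equation}\label{eq:chord}
\tfrac2\pi\dist(z,z')\le|z-z'|\le\dist(z,z')\le\pi,\qquad z,z'\in S^1.
\end{equation}

\subsection{Virtual persistence diagrams}

Let $(X,d)$ be a metric space and $A$ a nonempty closed subset whose complement has $N$ points, where $1\le N<\infty$. Collapsing $A$ to a point $[A]$ gives the finite space $V=X/A$, with metric
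\[
\dq(x,y)=\min\{d(x,y),\ d(x,A)+d(y,A)\}.
\]
Write $d_{\min}>0$ for the least distance between distinct points of $V$.

The \emph{virtual persistence diagrams} form the group $K(X,A)=\mathbb Z^{X\setminus A}$, with basis $(e_x)_{x\in X\setminus A}$. We set $e_{[A]}=0$. Ordinary diagrams are the elements with nonnegative coordinates. A \emph{matching} between ordinary diagrams $a,b$ is a finite list of pairs $(u_i,v_i)\in V\times V$ with $\sum e_{u_i}=a$ and $\sum e_{v_i}=b$. The infimum of the costs $\sum\dq(u_i,v_i)$ of these matchings is $W_1(a,b)$.

The metric on $K(X,A)$ is $\rho(\alpha,\beta)=W_1(a,b)$, where $a,b$ are any ordinary diagrams with $a-b=\alpha-\beta$; the choice does not matter \cite{BE}. Letting $a,b$ range over all choices, we can write this definition as
\begin{equation}\label{eq:rho}
\rho(\alpha,\beta)=\inf\Bigl\{\sum_{i=1}^m\dq(u_i,v_i)\ :\ \alpha-\beta=\sum_{i=1}^m(e_{u_i}-e_{v_i})\Bigr\}.
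\end{equation}

\subsection{Characters and heat measures}

For $\theta\in\T^N=(\mathbb R/2\pi\mathbb Z)^N$, the \emph{character} and its \emph{phase function} are
\[
\chi_\theta(\alpha)=e^{i\langle\alpha,\theta\rangle}\quad(\alpha\in K(X,A)),
\qquad
\phi_\theta(u)=\chi_\theta(e_u)\quad(u\in V).
\]
The function $\theta\mapsto\Lip(\chi_\theta)$ is measurable, being a countable supremum of continuous functions.

Fix a connected graph $(V,E)$ whose shortest-path metric, for the edge lengths $\ell_{uv}=\dq(u,v)$, is $\dq$. Fix also a conductance $w_{uv}=w_{vu}>0$ on each edge.

\begin{definition}
The \emph{Dirichlet energy} of $\theta$ is
\begin{equation}\label{eq:lambda}
\lambda(\theta)=\sum_{\{u,v\}\in E}w_{uv}\,|\phi_\theta(u)-\phi_\theta(v)|^2.
\end{equation}
For $t>0$, the \emph{heat measure} and the \emph{heat kernel} are
\[
d\nu_t=e^{-t\lambda}\,d\mu,
\qquad
k_t(\alpha,\beta)=\int_{\T^N}\chi_\theta(\alpha)\overline{\chi_\theta(\beta)}\,d\nu_t(\theta).
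\]
\end{definition}

\subsection{Prerequisite functional analysis}\label{subsec:facts}

Inner products are linear in the first variable. A Hilbert space $\mathcal H$ of functions has \emph{reproducing kernel} $k$ if $k(\cdot,\beta)\in\mathcal H$ and $f(\beta)=\langle f,k(\cdot,\beta)\rangle$ for all points $\beta$ and all $f\in\mathcal H$. By definition, $\mathcal H_t$ is the space with reproducing kernel $k_t$. We use two standard facts.
\begin{enumerate}
\item[(F1)] A Hilbert space of functions, together with its inner product, is determined by its reproducing kernel \cite{Aronszajn}.
\item[(F2)] Trigonometric polynomials are dense in $L^2(\nu)$ for every finite positive Borel measure $\nu$ on $\T^N$. This follows from the Stone--Weierstrass theorem and the density of continuous functions.
\end{enumerate}

\section{Reproducing kernel Hilbert spaces}\label{sec:rkhs}

We write the elements of $\mathcal H_t$ as integrals of characters and estimate under the integral sign.

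\begin{theorem}\label{thm:main}
For $t>0$, put $P(t)=\int_{\T^N}\Lip(\chi_\theta)^2e^{-t\lambda(\theta)}\,d\mu(\theta)$. Then $P$ is finite and nonincreasing, and each $f\in\mathcal H_t$ satisfies
\[
\Lip(f)\le \|f\|_{\mathcal H_t}\,P(t)^{1/2}.
\]
\end{theorem}

\begin{proof}
If $\alpha\ne\beta$, every list in \eqref{eq:rho} contains a pair of distinct points, so $\rho(\alpha,\beta)\ge d_{\min}$. Hence $\Lip(\chi_\theta)\le\pi/d_{\min}$. Since $\lambda\ge0$, the function $P$ is finite and nonincreasing.

For $g\in L^2(\nu_t)$, define
\begin{equation}\label{eq:synthesis}
F_g(\alpha)=\int_{\T^N}g(\theta)\chi_\theta(\alpha)\,d\nu_t(\theta)=\langle g,g_\alpha\rangle_{L^2(\nu_t)},
\qquad\text{where } g_\alpha(\theta)=\overline{\chi_\theta(\alpha)}.
\end{equation}
The map $g\mapsto F_g$ is injective by (F2), so its range inherits the Hilbert space structure of $L^2(\nu_t)$. As $F_{g_\alpha}=k_t(\cdot,\alpha)$, Equation~\eqref{eq:synthesis} is the reproducing property, and this range is $\mathcal H_t$ by (F1).

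Thus $f=F_g$ with $\|g\|_{L^2(\nu_t)}=\|f\|_{\mathcal H_t}$. By \eqref{eq:chord}, $|\chi_\theta(\alpha)-\chi_\theta(\beta)|\le\Lip(\chi_\theta)\rho(\alpha,\beta)$. Integrating against $|g|\,d\nu_t$ and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:main}
\Lip(f)\le\int_{\T^N}|g(\theta)|\Lip(\chi_\theta)\,d\nu_t(\theta)\le\|f\|_{\mathcal H_t}\,P(t)^{1/2},
\end{equation}
as required.
\end{proof}

\begin{remark}\label{rem:scope}
The proof of \eqref{eq:main} works for any finite positive Borel measure in place of $\nu_t$, so it also proves \cite[Lemma~5.1]{FA} in full.

For the heat measure, the density $e^{-t\lambda}$ lies between two positive constants, so $ge^{-t\lambda}$ ranges over all of $L^2(\mu)$. By \eqref{eq:synthesis} and Plancherel's theorem, $\mathcal H_t=\ell^2(K(X,A))$ as sets, and $ge^{-t\lambda}$ is the Fourier series $\sum_\alpha f(\alpha)\overline{\chi_\theta(\alpha)}$. The middle term of \eqref{eq:main} is therefore independent of $t$. A single estimate thus implies the theorem at every heat scale.
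\end{remark}

\section{Edgewise identities and geometric corollaries}\label{sec:edge}

The graph becomes relevant when one wants to compute $\Lip(\chi_\theta)$ or compare it with $\lambda(\theta)$. Let $w_{\min}$ and $w_{\max}$ be the extreme conductances, $d_{\max}$ the greatest edge length, and $M=|E|$. The least edge length is $d_{\min}$, because every distance in $V$ is a sum of edge lengths. Put
\[
\kappa=\min_{\{u,v\}\in E}w_{uv}\ell_{uv}^2\ \ge\ w_{\min}d_{\min}^2.
\]

\subsection{Edgewise identity}

We state the reduction to edges for arbitrary maps, so that it covers both characters and RKHS functions.

\begin{lemma}\label{lem:edge}
Any map $F$ from $K(X,A)$ to a metric space $(Y,d_Y)$ satisfies
\[
\Lip(F)=\sup_{\gamma\in K(X,A)}\ \max_{\{u,v\}\in E}\ \frac{d_Y\bigl(F(\gamma+e_u),F(\gamma+e_v)\bigr)}{\ell_{uv}}.
\]
\end{lemma}

\begin{proof}
Call the right side $B$. Equation~\eqref{eq:rho} gives $\rho(\gamma+e_u,\gamma+e_v)\le\ell_{uv}$, so $B\le\Lip(F)$.

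Conversely, assume $B<\infty$ and let $\alpha-\beta=\sum_i(e_{u_i}-e_{v_i})$. Replacing each pair by the successive edges of a shortest path changes neither this sum nor its cost, so we may assume that every pair is an edge. Pass from $\beta$ to $\alpha$ by adding the terms one at a time. The $i$th step goes from some $\gamma+e_{v_i}$ to $\gamma+e_{u_i}$, and so moves the value of $F$ by at most $B\ell_{u_iv_i}$. Summing over $i$ and taking the infimum in \eqref{eq:rho} gives $d_Y(F(\alpha),F(\beta))\le B\rho(\alpha,\beta)$.
\end{proof}

\subsection{Phase identity and energy comparison}

The next statement contains Lemma~3.4, Corollary~3.5 and Lemma~4.1 of \cite{FA}.

\begin{corollary}\label{cor:phase}
Fix $\theta\in\T^N$, and let $L=\max_{\{u,v\}\in E}\dist(\phi_\theta(u),\phi_\theta(v))/\ell_{uv}$. Then
\[
\Lip(\chi_\theta)=\Lip(\phi_\theta)=L
\qquad\text{and}\qquad
\frac{4\kappa}{\pi^2}L^2\le\lambda(\theta)\le w_{\max}Md_{\max}^2L^2.
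\]
\end{corollary}

\begin{proof}
We have $\chi_\theta(\gamma+e_u)=\chi_\theta(\gamma)\phi_\theta(u)$, and rotations preserve arc length. Lemma~\ref{lem:edge} therefore gives $\Lip(\chi_\theta)=L$. Moreover $L\le\Lip(\phi_\theta)\le\Lip(\chi_\theta)$, since $u\mapsto e_u$ is $1$-Lipschitz by \eqref{eq:rho}.

By \eqref{eq:chord}, each of the $M$ terms in \eqref{eq:lambda} is at most $w_{uv}\ell_{uv}^2L^2$, and the term of an edge attaining $L$ is at least $(4/\pi^2)w_{uv}\ell_{uv}^2L^2$. This gives both bounds on $\lambda(\theta)$.
\end{proof}

\subsection{Geometric and spectral forms}

\begin{corollary}[Geometric form]\label{cor:geometric}
Let $t>0$ and $f\in\mathcal H_t$. Then
\[
\Lip(f)\le\|f\|_{\mathcal H_t}\left(\int_{\T^N}\Lip(\phi_\theta)^2
\exp\Bigl(-\frac{4\kappa t}{\pi^2}\Lip(\phi_\theta)^2\Bigr)\,d\mu(\theta)\right)^{1/2}.
\]
\end{corollary}

\begin{proof}
Insert the identity and the lower bound for $\lambda$ from Corollary~\ref{cor:phase} into Theorem~\ref{thm:main}.
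\end{proof}

Since $\kappa\ge w_{\min}d_{\min}^2$, this implies \cite[Corollary~5.4]{FA}. For the spectral form it is better to apply Lemma~\ref{lem:edge} to $f$ itself, which avoids converting chords to arcs and back.

\begin{proposition}\label{prop:optimal}
For $t>0$,
\[
\sup_{\|f\|_{\mathcal H_t}\le1}\Lip(f)^2
=\max_{\{u,v\}\in E}\int_{\T^N}\frac{|\phi_\theta(u)-\phi_\theta(v)|^2}{\ell_{uv}^2}\,d\nu_t(\theta).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:synthesis},
\[
F_g(\gamma+e_u)-F_g(\gamma+e_v)=\int_{\T^N}g(\theta)\chi_\theta(\gamma)\bigl(\phi_\theta(u)-\phi_\theta(v)\bigr)\,d\nu_t(\theta).
\]
As $|\chi_\theta(\gamma)|=1$, the supremum of the squared modulus over $\|g\|_{L^2(\nu_t)}\le1$ equals $\int|\phi_\theta(u)-\phi_\theta(v)|^2\,d\nu_t$ for every $\gamma$. Apply Lemma~\ref{lem:edge} and interchange the suprema.
\end{proof}

\begin{corollary}[Spectral form]\label{cor:spectral}
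Let $t>0$ and $f\in\mathcal H_t$. Then
\[
\Lip(f)\le \frac{\|f\|_{\mathcal H_t}}{\sqrt\kappa}
\left(\int_{\T^N}\lambda(\theta)e^{-t\lambda(\theta)}\,d\mu(\theta)\right)^{1/2}.
\]
If the graph has one edge, the constant cannot be decreased.
\end{corollary}

\begin{proof}
By \eqref{eq:lambda}, each integrand in Proposition~\ref{prop:optimal} is at most $\lambda(\theta)/\kappa$, with equality when there is one edge.
\end{proof}

In \cite[Corollary~5.3]{FA}, the place of $1/\sqrt\kappa$ is taken by $\pi/(2d_{\min}\sqrt{w_{\min}})$, which is at least $\pi/2$ times as large.

\section{Conclusion}\label{sec:conclusion}

The Lipschitz bound for $\mathcal H_t$ follows from the representation \eqref{eq:synthesis} and the two inequalities in \eqref{eq:main}. Section~\ref{sec:rkhs} remains valid for any metric on $\mathbb Z^N$ whose nonzero values are bounded away from zero, and for any measurable $\lambda\ge0$. The specific transport geometry is needed only for the companion results, where it enters through Lemma~\ref{lem:edge}.

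Like the theorem it reproves, this note concerns finitely many interval types. If the points of $X/A$ are not uniformly separated, the bound $\Lip(\chi_\theta)\le\pi/d_{\min}$ is unavailable, and finiteness of the prefactor requires a further hypothesis on the spectral measure.

\begin{thebibliography}{99}

\bibitem{Aronszajn}
N.~Aronszajn, Theory of reproducing kernels, \emph{Trans. Amer. Math. Soc.} \textbf{68} (1950), 337--404.

\bibitem{Barron}
A.~R.~Barron, Universal approximation bounds for superpositions of a sigmoidal function, \emph{IEEE Trans. Inform. Theory} \textbf{39} (1993), 930--945.

\bibitem{BE}
P.~Bubenik and A.~Elchesen, Virtual persistence diagrams, signed measures, Wasserstein distances, and Banach spaces, \emph{J. Appl. Comput. Topol.} \textbf{6} (2022), 429--474.

\bibitem{FA}
C.~Fanning and M.~E.~Aktas, Reproducing kernel Hilbert spaces for virtual persistence diagrams, arXiv:2512.07282 (2025).

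\bibitem{FAgauss}
C.~Fanning and M.~Aktas, Gaussian kernels on virtual persistence diagrams, arXiv:2602.15153 (2026).

\bibitem{FAwalk}
C.~Fanning and M.~Aktas, Random walks on virtual persistence diagrams, arXiv:2603.02117 (2026).

\bibitem{Fiedler}
C.~Fiedler, Lipschitz and H\"older continuity in reproducing kernel Hilbert spaces, arXiv:2310.18078 (2023).

\bibitem{GP}
S.~Gao and V.~Pestov, On a universality property of some abelian Polish groups, arXiv:math/0205291 (2002).

\bibitem{SC}
I.~Steinwart and A.~Christmann, \emph{Support Vector Machines}, Springer, 2008.

\bibitem{Wendland}
H.~Wendland, \emph{Scattered Data Approximation}, Cambridge University Press, 2005.

\end{thebibliography}

\end{document}
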